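# A Short Proof of the Oracle Property of the Calibrated CCCP for the Logistic Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonconvex penalties such as the SCAD and the MCP remove the bias of the LASSO, but they create many local minima. The calibrated CCCP replaces the nonconvex problem by two convex ones. The main theorem of Choi [2019] states that, in the high dimensional logistic model, its output is the oracle estimator with probability tending to one.

We give a short proof from one deviation bound and convexity. It needs no KKT conditions, no error bound for the oracle estimator and no bound on the score at that estimator. The printed theorem omits two conditions that its original proof uses: a margin condition and a lower bound on the first tuning parameter. We state both, and show that the theorem is false if either is dropped. The eigenvalue assumption of the printed theorem is not needed.

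**Keywords:** High dimensional regression, logistic loss, calibrated CCCP, oracle estimator, compatibility condition, convexity.

# Chapter 1. Introduction

## 1.1 Overview

When covariates far outnumber observations, a regression model is commonly fitted with a penalty that produces sparsity. The LASSO is convex but shrinks large coefficients. The SCAD and the MCP leave large coefficients alone, but an algorithm may stop at an unwanted local minimum. For the linear model, Wang et al. [2013] avoid this by running two steps of the concave-convex procedure (CCCP), with a smaller tuning parameter in the first step. Choi [2019] carries their method and its oracle property over to the logistic model.

We reprove the theorem of Choi as follows. On a small $l_1$ ball around the true parameter, the increments of the empirical risk are uniformly close to their expectations. This one fact has two consequences. First, the solutions of *both* steps lie in the ball. Second, the empirical risk varies little on the ball, so by convexity its slopes are much smaller than the second tuning parameter. The second solution therefore has no false positives. Since its penalty vanishes locally on the true support, it is the oracle estimator.

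The theorem cannot be proved exactly as printed, because that statement is false. We prove it under the conditions used in the original proof, in a slightly weaker form.

## 1.2 Outline of the paper

Chapter 2 reviews earlier proofs. Chapter 3 contains the theorem and its complete proof. Chapter 4 gives the two counterexamples, which play no part in the proof. Chapter 5 concludes.

# Chapter 2. Literature Review: Proofs of the Oracle Property

## 2.1 Proofs that start from the oracle estimator

Wang et al. [2013] and Choi [2019] verify the KKT conditions of the second step at the oracle estimator. This takes three probability estimates: for the error of the LASSO, for the error of the oracle estimator, and for the score at the oracle estimator. They are Lemmas 1–3 of Choi [2019]. The first quotes a bound of van de Geer [2008] that rests on Bousquet's concentration inequality.

Fan et al. [2014] study the closely related local linear approximation. For the logistic model they combine a deterministic criterion, an analysis of the oracle estimator and its score, and a LASSO bound (their Theorems 1, 4 and 5). The middle part introduces three further design quantities, two of which involve an inverse Hessian. Pan et al. [2021] also work with the error and score of the oracle estimator, for the Huber loss. Under their different assumptions, these two papers allow weaker signals than the theorem considered here.

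## 2.2 Sources of the present argument

Several of our ingredients are known.

- Localization by convexity, and the use of symmetrization and contraction for the LASSO, follow van de Geer [2008] and Bühlmann and van de Geer [2011, Chapter 6]. The contraction inequality is due to Ledoux and Talagrand [1991]. We prove the case that we need.
- Huang and Zhang [2012] apply a single error bound at every stage of a multistage method.
- Removing false positives by comparing the slopes of the penalty and the loss goes back to Fan and Li [2001, Lemma 1]. Takbiri [2026, Proposition 1] also argues from the computed estimator to the oracle problem, using stationarity and a smooth loss in a demixing model.
- A bounded convex function is Lipschitz on a smaller ball. This is the classical argument behind Rockafellar [1970, Theorem 10.4].

Our contribution is to use the last fact to obtain the slope bound from the same event that localizes both steps. Both estimates for the oracle estimator then disappear. We also bound an exponential moment directly, so no concentration theorem is needed.

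# Chapter 3. The calibrated CCCP for the logistic model

## 3.1 Introduction

Let $(\mathbf x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathbb R^p\times\{0,1\}$. With $\psi(u)=\log(1+e^u)$, assume that
$$P(Y=1\mid X)=\psi'(X^T\beta^*),\qquad \mathbb EX_j^2=1\quad(1\le j\le p).$$
The model and the tuning parameters depend on $n$, which we usually suppress. As in Choi [2019], the setting is high dimensional, so $p\to\infty$. Put
$$A=\{j:\beta_j^*\ne0\},\qquad q=|A|\ge1,\qquad d^*=\min_{j\in A}|\beta_j^*|,\qquad V=\{\beta:\beta_{A^c}=0\}.$$
The loss and the empirical risk are
$$\gamma_\beta(\mathbf x,y)=-y\mathbf x^T\beta+\psi(\mathbf x^T\beta),\qquad L(\beta)=\frac1n\sum_{i=1}^n\gamma_\beta(\mathbf x_i,y_i).$$
The oracle estimator $\hat\beta^{(o)}$ is the minimizer of $L$ over $V$.

Write $\|\cdot\|$ for the $L_2$ norm of a random variable, and $\mathcal E(\delta)=\mathbb E[\gamma_{\beta^*+\delta}-\gamma_{\beta^*}]$ for the excess risk. Since $\mathbb E[Y\mid X]=\psi'(X^T\beta^*)$ and $0<\psi''\le1/4$,
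$$0\le\mathcal E(\delta)\le\tfrac18\|X^T\delta\|^2\le\tfrac18\|\delta\|_1^2.\tag{3.1}$$

## 3.2 The algorithm

The penalty has the form $p_\lambda(|t|)=J_\lambda(|t|)+\lambda|t|$, where $t\mapsto J_\lambda(|t|)$ is concave with derivative $\nabla J_\lambda(|t|)$. Given $\lambda,\tau>0$, set $\mu=\tau\lambda$. Under (A3) below, $\nabla J_\lambda(0)=0$, and the two steps are as follows.

1. Choose $\hat\beta^{(1)}$ minimizing $L(\beta)+\mu\|\beta\|_1$.
2. With $g_j=\nabla J_\lambda(|\hat\beta^{(1)}_j|)$, choose $\hat\beta$ minimizing $L+R_2$, where
$$R_2(\beta)=\sum_{j=1}^p(\lambda|\beta_j|+g_j\beta_j).$$

## 3.3 Assumptions

We use the following parts of the assumptions of Choi [2019].

**(A1)** $K:=\max_j\|X_j\|_\infty<\infty$.

**(A2)** There is $\kappa=\kappa_n>0$ such that $\sqrt q\,\|X^T\delta\|\ge\kappa\|\delta_S\|_1$ whenever $|S|\le q$ and $\|\delta_{S^c}\|_1\le3\|\delta_S\|_1$.

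**(A3)** For constants $a>1$ and $0<b\le a$, we have $\nabla J_\lambda(|t|)=-\lambda\,\mathrm{sign}(t)$ if $|t|>a\lambda$, and $|\nabla J_\lambda(|t|)|\le|t|$ if $|t|\le b\lambda$.

**(A4)** $\lambda=o(d^*)$ and $\tau=o(1)$.

The minus sign in (A3) is missing from the printed assumption, but it appears in the original proof and in Wang et al. [2013]. Choi's (A5), a lower bound on the eigenvalues of the sample Gram matrix of the active covariates, is not needed.

The two omitted conditions, required for all large $n$, are these.

**(B1)** $\mu\ge16a_n$, where $a_n=\sqrt{2\log(2p)/n}+K\log(2p)/n$.

**(B2)** *Margin condition.* For a constant $c>0$,
$$\mathcal E(\delta)\ge c\|X^T\delta\|^2\quad\text{whenever}\quad\|\delta\|_1\le M:=\frac{8q\mu}{c\kappa^2}.$$

Both enter through Lemma 1 of Choi [2019]. In its notation, the proof of that lemma takes the LASSO tuning parameter to be at least $8\lambda_0\ge32a_n$, which implies (B1). It also invokes a margin condition on the $l_1$ ball of radius $\epsilon^*/\lambda_0$. It calls this condition (A3), although (A3) concerns only the penalty. Its constant $C_1$ corresponds to $c=1/(8C_1)$, and then $\epsilon^*/\lambda_0\ge M$.

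If $K$ is bounded and $\log p=o(n)$, then (B1) only specifies the constant in the printed condition $\tau\lambda\asymp\sqrt{\log p/n}$. A sufficient condition for (B2) is
$$|X^T\beta^*|\le C\ \text{ a.s. for a constant } C,\qquad Kq\mu/\kappa^2\to0.\tag{3.2}$$
Indeed, take $c=\psi''(C+1)/2$ and note that $|X^T\delta|\le KM\le1$ for large $n$.

## 3.4 Theoretical properties

**Theorem 1.** *Assume (A1)–(A4), (B1), (B2) and $\tau\kappa^{-2}q=o(1)$. For all large $n$, the following holds with probability at least $1-1/p$. The oracle estimator exists and is unique, and for every solution of Step 1 it is the unique solution of Step 2. In particular,*
$$P(\hat\beta=\hat\beta^{(o)})\to1.$$

*Proof.* We have $M/\lambda=8q\tau/(c\kappa^2)\to0$. Hence, by (A4), for large $n$,
$$M\le b\lambda,\qquad \mu+2M\le\lambda,\qquad a\lambda+M\le d^*.\tag{3.3}$$
Let $B=\{\beta:\|\beta-\beta^*\|_1<M\}$ and
$$Z=\sup_{\|\delta\|_1\le2M}|L(\beta^*+\delta)-L(\beta^*)-\mathcal E(\delta)|.$$
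By Sublemma 1 below, the event $\{Z<\mu M/2\}$ has probability at least $1-1/p$. We work on this event.

*Both solutions lie in $B$.* Lemma 1 below, with $R=\mu\|\cdot\|_1$, gives $\hat\beta^{(1)}\in B$. By (A3) and (3.3), $g_j=-\lambda\,\mathrm{sign}(\beta_j^*)$ for $j\in A$, and $|g_j|\le M$ for $j\notin A$. Thus the $j$th term of $R_2$

- is nonnegative, and is zero on the closure $\bar B$, if $j\in A$;
- is at least $(\lambda-M)|\beta_j|\ge(\mu+M)|\beta_j|$ if $j\notin A$.

In particular $R_2=0$ on $\bar B\cap V$, and Lemma 1 also applies to $R_2$. So Step 2 has a solution, and every solution $\hat\beta$ lies in $B$.

*There are no false positives.* By (3.1), any two values of $L$ within $l_1$ distance $2M$ of $\beta^*$ differ by at most $2Z+M^2/2<M(\mu+M)$. Suppose that $h=|\hat\beta_j|>0$ for some $j\notin A$, and put $v=-\mathrm{sign}(\hat\beta_j)e_j$. Since $h<M$, convexity gives
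$$L(\hat\beta+hv)-L(\hat\beta)\le\frac hM\big[L(\hat\beta+Mv)-L(\hat\beta)\big]<h(\mu+M).$$
The move from $\hat\beta$ to $\hat\beta+hv$ sets the $j$th coordinate to zero, so it lowers $R_2$ by at least $h(\mu+M)$. This contradicts the minimality of $\hat\beta$. Hence $\hat\beta\in V$.

*The solution is the oracle estimator.* Since $R_2=0$ on $B\cap V$, the point $\hat\beta$ is a local minimizer of $L$ on $V$, and hence a global one. By strict convexity of $\psi$, any other minimizer on $V$ has the same values $\mathbf x_i^T\beta$. Then $L$ is constant on the line through the two points. This line meets the boundary of $B$ in a minimizer of $L+R_2$, contrary to Lemma 1. So the minimizer of $L$ on $V$ is unique and equals $\hat\beta$. □

It remains to prove the two auxiliary statements.

**Sublemma 1.** *Under (A1) and (B1),*
$$P(Z\ge\mu M/2)\le2(2p)^{3-\mu/(4a_n)}\le1/p.$$

*Proof.* All suprema are over the ball $\|\delta\|_1\le2M$. Put
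$$t=\frac{2\log(2p)}{na_n},\qquad s=\frac t{2M},\qquad f_i(\delta)=s(\gamma_{\beta^*+\delta}-\gamma_{\beta^*})(\mathbf x_i,y_i),\qquad u_i(\delta)=s\,\mathbf x_i^T\delta.$$
Then $f_i(0)=0$ and $|f_i(\delta)-f_i(\delta')|\le|u_i(\delta)-u_i(\delta')|$. Also $snZ=\max(Z_+,Z_-)$, where $Z_\pm=\sup\pm\sum_i(f_i-\mathbb Ef_i)$.

Let $f_i'$ be independent copies of the $f_i$, and let $\epsilon_i$ be independent uniform signs. By Jensen's inequality, the symmetry of $f_i-f_i'$, and the Cauchy–Schwarz inequality,
$$\mathbb Ee^{Z_\pm}\le\mathbb E\exp\sup\sum_i\epsilon_i(f_i-f_i')\le\mathbb E\exp\sup\sum_i\epsilon_if_i.$$

Replacing $f_i$ by $u_i$, one index at a time, cannot decrease the right side. To see this, condition on everything except $\epsilon_i$ and call the sum of the other terms $H$. Set $S_\pm=\sup(H\pm f_i)$ and $T_\pm=\sup(H\pm u_i)$. Then $\max S_\pm\le\max T_\pm$, because $|f_i|\le|u_i|$. Moreover,
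$$S_++S_-\le\sup_{\delta,\delta'}\{H(\delta)+H(\delta')+|u_i(\delta)-u_i(\delta')|\}=T_++T_-.$$
The quantity $e^x+e^y$ is an increasing function of $\max(x,y)$ and of $x+y$. Hence $e^{S_+}+e^{S_-}\le e^{T_+}+e^{T_-}$, as claimed.

Now $tK\le2$, $nt^2\le2\log(2p)$, and $\cosh z\le1+z^2$ for $|z|\le2$. Therefore
$$\mathbb Ee^{Z_\pm}\le\mathbb E\exp\Big(t\max_j\Big|\sum_i\epsilon_ix_{ij}\Big|\Big)\le2\sum_j(\mathbb E\cosh tX_j)^n\le2p(1+t^2)^n\le(2p)^3.$$
Apply Markov's inequality to $Z_+$ and $Z_-$ at the level $sn\mu M/2=\mu\log(2p)/(4a_n)$. □

**Lemma 1.** *Assume (A2), (B2) and $Z<\mu M/2$. Let $R:\mathbb R^p\to\mathbb R$ be convex, with*
$$R(\beta^*+\delta)-R(\beta^*)\ge\mu(\|\delta_{A^c}\|_1-\|\delta_A\|_1)\quad\text{for all }\delta.$$
*Then $L+R$ has a minimizer, and all its minimizers lie in $B$.*

*Proof.* By convexity and compactness, it suffices to show that $L+R$ is strictly larger on the boundary of $B$ than at $\beta^*$. Let $\|\delta\|_1=M$ and $r=\|\delta_A\|_1$. Then
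$$(L+R)(\beta^*+\delta)-(L+R)(\beta^*)>\mathcal E(\delta)+\mu M/2-2\mu r.$$
If $r\le M/4$, the right side is nonnegative. If $r>M/4$, then $\|\delta_{A^c}\|_1\le3r$, so
$$\mathcal E(\delta)\ge c\kappa^2r^2/q=8\mu r^2/M\ge2\mu r,$$
and the right side is again nonnegative. □

Apart from the final uniqueness argument, the proof uses only that the loss is convex and 1-Lipschitz in $\mathbf x^T\beta$, that (B2) holds, and that $0\le\mathcal E(\delta)\le C\|\delta\|_1^2$ for a constant $C$. The slope bound becomes $\mu+4CM$, which is still $o(\lambda)$. For any such loss, differentiable or not, every solution of Step 2 therefore minimizes $L$ on $V$, with the same probability. This covers the rescaled Huber loss when $\beta^*$ minimizes its risk and (B2) holds.

# Chapter 4. Counterexamples

The printed theorem assumes (A1)–(A5) and
$$\tau\kappa^{-2}q=o(1),\qquad n\lambda\to\infty,\qquad \log p=o(n),\qquad \tau\lambda\asymp\sqrt{\log p/n}.$$
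Since the design is random, we read (A5) as holding with probability tending to one (w.h.p.). Both examples below satisfy all these conditions, with $p=n^2$, $K\le2$, and the SCAD or the MCP. In both, $P(\hat\beta=\hat\beta^{(o)})\to0$.

We use two observations. First, all solutions of Step 1 have the same fitted values. So if $|\partial_jL|<\mu$ at one solution, the $j$th coordinate vanishes in all of them. Second, $\hat\beta\ne\hat\beta^{(o)}$ whenever
$$\hat\beta^{(1)}_j\le0<\hat\beta_j^{(o)}\quad\text{for some }j\in A.\tag{4.1}$$
Indeed, then $g_j\ge0$ by concavity, and $\partial_j(L+R_2)=\lambda+g_j>0$ at $\hat\beta^{(o)}$.

## 4.1 Without the margin condition

Let the $X_j$ be independent uniform signs, so that we may take $\kappa=1$. Set
$$\beta^*=(\tfrac34\log n,\ \tfrac1{20}\log n,\ 0,\dots,0)^T,\qquad \mu=16a_n,\qquad \lambda=n^{-1/4}.$$
The printed conditions and (B1) hold.

Call observation $i$ an error if $2y_i-1\ne x_{i1}$. The number $N$ of errors has $\mathbb EN\le n^{0.3}$, so $N/n=o_P(\mu)$. W.h.p. there is $t>0$ with $\psi'(-t)=\mu+N/n$. At $\beta=te_1$ we have $\partial_1L=-\mu$ and, by Hoeffding's inequality,
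$$\max_{j\ge2}|\partial_jL|\le\frac Nn+\Big(\mu+\frac Nn\Big)\max_{j\ge2}\Big|\frac1n\sum_ix_{i1}x_{ij}\Big|=o_P(\mu).$$
Hence, w.h.p., $te_1$ solves Step 1 and $\hat\beta_2^{(1)}=0$.

On $V$, the likelihood splits into two binomial likelihoods with parameters $\beta_1\pm\beta_2$, according to whether $x_{i2}=\pm x_{i1}$. Up to factors $1+o_P(1)$, each group has $n/2$ observations, and the error counts are $n^{0.2}/2$ and $n^{0.3}/2$. So the oracle estimator exists w.h.p., and $\hat\beta^{(o)}_2=\frac1{20}\log n+o_P(1)$. Thus (4.1) holds w.h.p.

## 4.2 Without the lower bound on the tuning parameter

Let $m=\lceil n^{1/10}\rceil$, $\eta=1/\log n$, $\alpha=7/25$ and $\nu=24/25$. Let $W_0,W_2,W_3,\dots$ be independent uniform signs, and put $X_1=W_1=1$ and
$$X_j=\alpha+\nu W_j\quad(2\le j\le m),\qquad X_j=\sqrt{1-\eta^2}\,W_0+\eta W_j\quad(j>m).$$
Set
$$\mu=\tfrac14\sqrt{\log m/n},\qquad \lambda=\mu\log^3n,\qquad d^*=\mu\log^4n,\qquad \beta^*=d^*e_1.$$
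We have $\|X^T\delta\|\ge|\mathbb E[W_jX^T\delta]|$. This is at least $\eta|\delta_j|$ for $j\ge2$, and at least $(1-3\alpha)|\delta_1|$ on the cone for $j=1$. So (A2) holds with $\kappa=\eta$ for large $n$. The printed conditions hold, and (B2) follows from (3.2).

Since $\sqrt n\,d^*\to\infty$, we have $\hat\beta_1^{(o)}>0$ w.h.p. We show that $\hat\beta_1^{(1)}\le0$ w.h.p.

*Reduction to $m$ covariates.* Solve Step 1 using only the first $m$ covariates. The residuals are bounded by one and independent of the other covariates. By Hoeffding's inequality,
$$\max_{j>m}|\partial_jL|=O_P\big(n^{-1/2}+\eta\sqrt{\log n/n}\big)=o_P(\mu).$$
So w.h.p. every solution of the full Step 1 is supported on $\{1,\dots,m\}$.

*Linearization.* Write $X^T\beta=\sum_{j\le m}\theta_jW_j$, where $\theta_1=\beta_1+\alpha\sum_{j=2}^m\beta_j$ and $\theta_j=\nu\beta_j$ for $j\ge2$. Let $G(\theta)=-\nabla_\theta L$ and $\xi=G(0)$. Then $\|\xi\|_\infty=O_P(d^*)$. At a solution,
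$$G_1\in\mu\,\partial|\beta_1|,\qquad \alpha G_1+\nu G_j\in\mu\,\partial|\beta_j|\quad(2\le j\le m),\tag{4.2}$$
so $\|G\|_\infty\le4\mu/3$.

On the ball $\|\theta\|_1\le n^{-1/5}$, the Hessian of $L$ differs entrywise from $I/4$ by $O_P(n^{-2/5})$, uniformly. This follows from $\psi''(u)=1/4+O(u^2)$ and Hoeffding's inequality. Hence, uniformly on this ball,
$$\|\xi-G(\theta)-\theta/4\|_\infty=O_P(n^{-3/5})=o_P(\mu).\tag{4.3}$$
On its boundary, (4.3) and $\|\theta\|_2^2\ge\|\theta\|_1^2/m$ give $\theta^T(\xi-G(\theta))/\|\theta\|_1\ge n^{-3/10}/5$ w.h.p. By convexity this ratio is nondecreasing along rays, while at a solution it is $O_P(d^*)$. So w.h.p. all solutions lie in the ball, and (4.3) gives $\theta_1=O_P(d^*)$.

*The sign of the first coordinate.* Suppose that a solution has $\beta_1>0$. Then $G_1=\mu$. For $j\ge2$, (4.2) gives $G_j\le3\mu/4$, and $G_j=-4\mu/3$ if $\theta_j<0$. Once the error in (4.3) is below $\mu/8$, it follows that
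$$\theta_j/4\ge\phi(\xi_j),\qquad\text{where }\ \phi(x)=(x-7\mu/8)_+-(-x-\mu)_+.$$
The variables $2n\xi_j$, $2\le j\le m$, are independent, and each is a sum of $n$ independent uniform signs. By symmetry and the Berry–Esseen bound, with $\Phi$ the standard normal distribution function,
$$\mathbb E\phi(\xi_j)\ge\frac\mu8P(\xi_j\ge\mu)=\frac\mu8\Big[1-\Phi\big(\tfrac12\sqrt{\log m}\big)+O(n^{-1/2})\Big]=\mu m^{-1/8+o(1)}.$$
Also $\mathbb E\phi(\xi_j)^2\le1/(4n)\le\mu^2$ for large $n$. Chebyshev's inequality gives $\sum_{j=2}^m\phi(\xi_j)\ge\mu m^{3/4}$ w.h.p. Then
$$\theta_1>\frac\alpha\nu\sum_{j=2}^m\theta_j\ge\mu m^{3/4}.$$
Since $\theta_1=O_P(\mu\log^4n)$, this has probability tending to zero. Thus (4.1) holds w.h.p.

# Chapter 5. Conclusion

The oracle property of the calibrated CCCP follows from one uniform bound on the empirical risk near the true parameter. Convexity turns this bound into the localization of both steps and the absence of false positives. Existence and uniqueness of the oracle estimator come out of the same argument. The conditions (B1) and (B2) belong in the statement, while (A5) can be removed. Like the original theorem, the result concerns deterministic tuning parameters and does not cover their selection from the data.

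# Bibliography

P. Bühlmann and S. van de Geer. *Statistics for High-Dimensional Data*. Springer, 2011.

S. Choi. *Calibrating Nonconvex Penalized Regression for Logistic Model in Ultra-high Dimension*. PhD thesis, Seoul National University, 2019.

J. Fan and R. Li. Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, 96(456):1348–1360, 2001.

J. Fan, L. Xue, and H. Zou. Strong oracle optimality of folded concave penalized estimation. *The Annals of Statistics*, 42(3):819–849, 2014.

J. Huang and C.-H. Zhang. Estimation and selection via absolute penalized convex minimization and its multistage adaptive applications. *Journal of Machine Learning Research*, 13, 2012. arXiv:1112.6363.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

X. Pan, Q. Sun, and W.-X. Zhou. Iteratively reweighted $\ell_1$-penalized robust regression. *Electronic Journal of Statistics*, 15, 2021. arXiv:1907.04027.

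R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

R. Takbiri. Demixing sparse signals from nonlinear observations using generalized non-convex regularization. arXiv:2607.10618, 2026.

S. A. van de Geer. High-dimensional generalized linear models and the lasso. *The Annals of Statistics*, 36(2):614–645, 2008.

L. Wang, Y. Kim, and R. Li. Calibrating nonconvex penalized regression in ultra-high dimension. *The Annals of Statistics*, 41(5):2505–2536, 2013.
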